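\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[]{When do random reflections surround\\ the solution of a linear system?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60D05, 60J05, 65F10, 15A12}
\keywords{Linear Systems, Random Reflections, Convex Hull, Wendel's Theorem}

\begin{abstract}
Let $A \in \R^{n \times n}$ be invertible. Reflecting a point through randomly chosen hyperplanes of the system $Ax=b$ produces points $x_1, x_2, \dots$ on a sphere centered at the solution $x$. How long does it take until $x$ lies in their convex hull? We show that for every matrix, and for a random initial direction, the answer is
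$$ \|A\|_F^2 \cdot \|A^{-1}\|_F^2 \quad \mbox{steps, up to logarithmic factors.}$$
After this time, some weighted average of the points is exactly the solution. Before it, no choice of nonnegative weights beats the plain average by more than a logarithmic factor. This is a version of Wendel's theorem for a walk that is neither isotropic nor assumed to equidistribute.
\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{Introduction.} Let $n \geq 2$, let $A \in \R^{n \times n}$ be invertible with rows $a_1, \dots, a_n$, and let $x$ solve $Ax=b$. Steinerberger \cite{stein} introduced the iteration
$$ x_{k+1} = x_k + 2\, \frac{b_i - \ip{a_i}{x_k}}{\|a_i\|^2}\, a_i,$$
where at each step the row $i$ is drawn independently with probability $\|a_i\|^2/\|A\|_F^2$. All the points lie on one sphere around $x$. He proved that their average $\bar{x}_m = (x_1 + \dots + x_m)/m$ satisfies
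$$ \E \|x - \bar{x}_m\| \leq \frac{1 + \|A\|_F \|A^{-1}\|}{\sqrt{m}}\, \|x - x_1\|$$
and described the process as surrounding the solution from all sides. We take that description literally. An average can be very close to the center even though all the points lie in one open hemisphere. The solution is surrounded only once it lies in
$$ H_m = \conv\{x_1, \dots, x_m\}.$$
\begin{quote}
\textbf{Problem.} How many random reflections does it take until $x \in H_m$?
\end{quote}

\subsection{The Surrounding Time.} The answer depends on all the singular values $\sigma_j$ of $A$, through the single number
$$ S = \|A\|_F^2\, \|A^{-1}\|_F^2 = \sum_{j=1}^n \frac{\|A\|_F^2}{\sigma_j^2}.$$

\begin{thm} There is an absolute constant $C$ such that the following holds for every invertible $A$. Suppose $x_1$ is uniformly distributed on a sphere centered at $x$, independently of the choice of rows.
\begin{enumerate}
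\item If $0 < \delta < 1$ and $1 \leq m \leq \delta^3 S/(\log S)^C$, then with probability at least $1 - C\delta$ we have $x \notin H_m$ and, more precisely,
$$ \dist(x, H_m) \geq \frac{\delta}{(\log S)^C} \left( \E \|x - \bar{x}_m\|^2 \right)^{1/2}.$$
\item For every $m \geq 3$,
$$ \Prob\left(x \mbox{ is not an interior point of } H_m\right) \leq (\log m)^C\, \frac{S}{m}.$$
\end{enumerate}
\end{thm}

\textbf{Remarks.}
\begin{itemize}
\item The first time at which $x \in H_m$ is therefore equal to $S$ up to powers of $\log S$, with a probability that tends to 1 as $S \rightarrow \infty$. Note that $S \geq n^2$. We have not tried to optimize the logarithms.
\item With $\kappa = \|A\|_F \|A^{-1}\|$, averaging halves the error in about $\kappa^2$ steps. We have $\kappa^2 \leq S \leq n \kappa^2$, and both extremes occur up to constants. For an orthogonal matrix, about $n$ steps halve the error but about $n^2$ steps are needed to surround the solution.
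\item It is asked in \cite{stein} whether the center can be estimated better than by averaging. For convex combinations, the Theorem gives an all-or-nothing answer. Before time $S$, even weights chosen with full knowledge of $x$ gain only logarithms. After time $S$, suitable weights give $x$ exactly. We do not claim that these weights are cheap to find.
\item The random start cannot be dropped. Special initial points can be surrounded $n$ times faster or $n$ times slower, see \S 3.
\end{itemize}

\subsection{Where $S$ comes from.} The component of $x_k - x$ along the $j$-th singular vector decorrelates after about $\|A\|_F^2/\sigma_j^2$ steps, and $S$ is the sum of these $n$ relaxation times. For independent points, every relaxation time is 1 and the sum is $n$. This agrees with Wendel's theorem \cite{wendel}, by which $2n$ independent uniform points on the sphere surround its center with probability $1/2$.

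The main difficulty is that nothing beyond the first moment has to relax. If $A$ is the identity, then the absolute values of the coordinates of $x_k - x$ never change, and some of them are very small. If $A$ is close to the identity, then they change arbitrarily slowly. The proof of part (2) therefore uses no mixing estimate. It assigns to each row an amplitude and builds the weights out of the random choices themselves, compensating for small amplitudes one row at a time.

\subsection{Related results.} The iteration is the reflecting version of the randomized Kaczmarz method of Strohmer \& Vershynin \cite{sv}. Shao \cite{shao} studied the cyclic order, and Han, Su \& Xie \cite{han} related the iteration to the Douglas--Rachford method. These papers are concerned with convergence rates of specific averages.

The closest results are about isotropic walks. Eldan \cite{eldan} studied when Brownian motion on the sphere absorbs the center into its convex hull. Tikhomirov \& Youssef \cite{ty} proved that the walk on $\mathbb{S}^{n-1}$ with steps of a fixed angle $\theta$ in uniformly random directions needs at most $C(\theta) n$ steps. Kabluchko \cite{kab} recently obtained explicit absorption probabilities for a stationary Ornstein--Uhlenbeck process. There are distribution-free formulas under symmetry assumptions \cite{kt, kvz}, and Hayakawa, Lyons \& Oberhauser \cite{hlo} bound the absorption time of an arbitrary i.i.d.\ sample by the Tukey depth. In their own settings, several of these results are more precise than ours. They do not cover the walk considered here, which has only $n$ possible steps, an arbitrary profile of relaxation times and, in general, no symmetry.

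Our proof borrows three ideas. The first is the forward and backward martingale decomposition of Lyons \& Zheng \cite{lz}. The second is the maximal inequalities of Ottaviani and Hoffmann-J{\o}rgensen (see \cite{lt}). The third is Gross' golfing scheme \cite{gross}, in which an error is corrected repeatedly with fresh randomness.

\section{Proof of the Theorem}

\subsection{Setup.} We translate so that $x=0$, set $p_i = \|a_i\|^2/\|A\|_F^2$, and from now on let $a_i$ denote the \emph{normalized} $i$-th row. Write
$$ \Pi_i = a_i a_i^T, \qquad R_i = I - 2\Pi_i, \qquad L = \sum_{i=1}^n p_i \Pi_i = \frac{A^TA}{\|A\|_F^2}, \qquad P = I - L.$$
Then $\tr L = 1$ and $\tr L^{-1} = S$, so the eigenvalues $\lambda_j$ of $L$ lie in $[1/S, 1)$.

It is convenient to rescale the initial point to a standard Gaussian vector $y_0$ and to make the walk lazy. At time $s$ we draw a row $i_s$ and an independent fair sign $\chi_s$, and set
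$$ y_s = (I - \Pi_{i_s}) y_{s-1} + \chi_s \Pi_{i_s} y_{s-1}.$$
Thus we reflect if $\chi_s = -1$ and stay if $\chi_s = 1$. Deleting the idle steps gives back the original sequence. We have $y_s = W_s y_0$ with $W_s$ orthogonal and independent of $y_0$, so every $y_s$ is standard Gaussian. Since the steps are involutions, $(y_0, \dots, y_M)$ and $(y_M, \dots, y_0)$ have the same law.

Let $\mathcal{F}_s$ be generated by $y_0$ and the choices up to time $s$. The vectors $\xi_s = y_s - P y_{s-1}$ are martingale differences, and
\begin{equation} \label{duhamel}
y_k = P^{k-s} y_s + \sum_{l=s+1}^{k} P^{k-l} \xi_l \qquad (k \geq s).
\end{equation}
If $v$ is $\mathcal{F}_{s-1}$-measurable, then $|\ip{v}{\xi_s}| \leq 4 \max_i |\ip{a_i}{y_{s-1}} \ip{a_i}{v}|$ and
\begin{equation} \label{var}
\E\left( \ip{v}{\xi_s}^2 \mid \mathcal{F}_{s-1} \right) \leq 2 \sum_{i=1}^n p_i \ip{a_i}{y_{s-1}}^2 \ip{a_i}{v}^2.
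\end{equation}

Let $N = S$ in part (1) and $N=m$ in part (2), and put $\Lambda = (\log N)^2$. By increasing $C$ we may assume that $N$ is large. We write $X \lessapprox Y$ if $X \leq (\log N)^{c}\, Y$ for an absolute constant $c$. A statement holds \emph{typically} if it fails with probability $\mathcal{O}(N^{-c})$ for every fixed $c$, uniformly in $A$. Polynomially many typical statements typically hold simultaneously. We use two standard inequalities.

\begin{itemize}
\item[(G)] If $g$ is standard Gaussian and $Q \succeq 0$ is fixed, then $|\ip{g}{Qg} - \tr Q| \leq 4 \Lambda \|Q\|_F$ outside an event of probability $2e^{-\Lambda}$ \cite[Lemma 1]{lm}. In particular, typically $\ip{g}{Qg} \lessapprox \tr Q$ and $|\ip{v}{g}| \lessapprox \|v\|$ for fixed $v$.
\item[(F)] Consider a martingale starting at 0 and a number $V$ known at its start. Consider the event that the conditional variances of the increments sum to at most $V^2$, that given the past each increment can only take values in $[-V,V]$, and that the martingale nevertheless leaves $[-\Lambda V, \Lambda V]$. This event has probability at most $2\exp(-\Lambda^2/(2 + 2\Lambda/3))$. This is Freedman's inequality \cite{freed}, applied after stopping at the first violation of the two conditions.
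\end{itemize}

\subsection{Proof of part (1).} The idea is that the average of the points is itself the pole of a hemisphere containing all of them.

Let $M = \lceil 4 m \Lambda \rceil \leq S$. Typically the first $M$ lazy steps contain at least $m$ reflections. Define
$$ G_t = I + P + \dots + P^t, \qquad G = G_M, \qquad D = \frac{\tr G}{M+1}.$$
Up to absolute constants, $D$ equals $\sum_j \min\{1, 1/(M \lambda_j)\}$. For $|q|<1$ we have $\sum_{k,l=1}^m q^{|k-l|} \leq m \min\{m, 2/(1-q)\}$. The original walk with Gaussian start therefore satisfies
$$ \E \|\bar{x}_m\|^2 = \frac{1}{m^2} \sum_{k,l=1}^m \tr (I - 2L)^{|k-l|} \leq \sum_{j=1}^n \min\left\{1, \frac{1}{m \lambda_j}\right\} \lessapprox D.$$
Typically $\|y_0\|^2 \lessapprox n$, so returning to a sphere of fixed radius costs only logarithms. Also $\delta \geq S^{-1/3}$, so atypical events can be absorbed into $C\delta$. It thus suffices to show that, with probability $1 - \mathcal{O}(\delta)$,
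\begin{equation} \label{goal}
\dist(0, \conv\{y_0, \dots, y_M\}) \gtrapprox \delta \sqrt{D}.
\end{equation}

Fix $k \leq M$. By \eqref{duhamel},
$$ \sum_{l=k}^M \ip{y_k}{y_l} = \ip{y_k}{G_{M-k} y_k} + \sum_{l=k+1}^M \ip{G_{M-l} y_k}{\xi_l}.$$
We have $L G_t^2 \preceq G$ for $t \leq M$, and $\|G\|_F \leq (M+1) \sqrt{D}$. By (G) and \eqref{var}, the terms of the last sum typically have conditional variance $\lessapprox \ip{y_k}{G y_k} \lessapprox MD$ and possible values of size $\lessapprox \|G\|_F$. By (F) and (G), the left-hand side typically differs from $\tr G_{M-k}$ by $\lessapprox M \sqrt{D}$.

Time reversal gives the same estimate for $\sum_{l \leq k} \ip{y_k}{y_l}$ with $G_k$ in place of $G_{M-k}$, and (G) handles the doubly counted term $\|y_k\|^2$. The powers $P^t$ decrease, so $G \preceq G_{M-k} + G_k - I \preceq 2G$. Let $\bar{y}$ be the average of $y_0, \dots, y_M$. We conclude that there is a fixed $K \lessapprox 1$ such that typically
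$$ D - K \sqrt{D} \leq \ip{y_k}{\bar{y}} \leq 2D + K \sqrt{D} \qquad \mbox{for all } 0 \leq k \leq M.$$
If $D \geq 4K^2$, then $\ip{y_k}{\bar{y}} \geq D/2$ for all $k$ and $\|\bar{y}\|^2 \leq 5D/2$. The distance in \eqref{goal} is then at least $\sqrt{D}/4$.

If $D < 4K^2$, then one direction is very slow. Let $\lambda \leq 1/2$ be the smallest eigenvalue of $L$ and $v$ a unit eigenvector. Then
$$ S = \sum_{j} \frac{1}{\lambda_j} \leq \max\left\{M, \frac{1}{\lambda}\right\} \sum_j \min\left\{1, \frac{1}{M\lambda_j}\right\} \lessapprox \max\left\{M, \frac{1}{\lambda}\right\}.$$
For large $C$, the assumption on $m$ now forces $M \lambda \leq \delta^3$. The martingale $Z_k = (1-\lambda)^{-k} \ip{v}{y_k}$ satisfies
$$\E (Z_M - Z_0)^2 = (1-\lambda)^{-2M} - 1 = \mathcal{O}(\delta^3).$$
By Doob's inequality, with probability $1 - \mathcal{O}(\delta)$ we have both $\max_k |Z_k - Z_0| \leq \delta$ and $|Z_0| \geq 2\delta$. Then all $\ip{v}{y_k}$ have the same sign and are at least $e^{-2}\delta$ in size. Since $D \lessapprox 1$, this proves \eqref{goal}. \qed

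\subsection{The amplitude of a row.} The rest of \S 2 proves part (2). We may assume $m \geq (\log m)^{C_0} S$ for a large absolute constant $C_0$, since otherwise there is nothing to show. Put
$$ J = \lceil 6 \log_2 m \rceil, \qquad T_0 = \left\lfloor \frac{m}{3J^2} \right\rfloor, \qquad T = J T_0.$$
Let $\mathcal{Y}$ consist of the Gaussian vectors $y_s$ and $R_j y_s$, where $s < m$ and $j \leq n$. We set
$$ \|u\|_{-} = \ip{u}{L^{-1} u}^{1/2}, \qquad \omega_i = p_i \|L^{-1} a_i\|^2, \qquad \mbox{so that} \quad \sum_{i=1}^n \omega_i = S.$$
The vectors $p_i L^{-1} a_i$ form the basis dual to the $a_i$. Hence $\|a_i\|_{-}^2 = 1/p_i$. Testing $p_i L^{-1} a_i$ against $a_i - \ip{a_i}{a_j} a_j$ gives
\begin{equation} \label{omega}
S \geq \omega_i \geq \frac{1}{p_i (1 - \ip{a_i}{a_j}^2)} \geq \frac{1}{p_i} \qquad (j \neq i).
\end{equation}
In particular, each value of $(i_s, \chi_s)$ has probability at least $1/(2S)$.

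\begin{lem} \label{max}
Let $d \geq 0$ be a function on $O(n)$ with $d(I)=0$, $d(W^{-1}) = d(W)$ and $d(WW') \leq d(W) + d(W')$. Let $V_s$ be a random walk on $O(n)$ started at $I$, each of whose possible steps has probability at least $1/(2S)$. Let $t \geq 2S$, $\theta \geq 0$ and $d^* = \max_{s \leq t} d(V_s)$.
\begin{enumerate}
\item[(a)] If $\Prob(d(V_s) > \theta) \leq 1/10$ for all $s \leq t$, then $\Prob(d^* > 2\theta) \leq 1/9$.
\item[(b)] If $\Prob(d^* > \theta) \leq 1/9$, then $d \leq 2\theta$ on every possible step, and $\Prob(d^* > 3k\theta) \leq 9^{-k}$ for all integers $k \geq 1$.
\end{enumerate}
\end{lem}
\begin{proof} (a) Stop at the first $s$ with $d(V_s) > 2\theta$. With conditional probability at least $9/10$ we have $d(V_t V_s^{-1}) \leq \theta$, and then $d(V_t) > \theta$.

(b) A given step occurs by time $t$ with probability at least $1 - 1/e > 1/9$. It therefore occurs on some path with $d^* \leq \theta$, so its length is at most $2\theta$. Now restart the walk whenever its length since the previous restart exceeds $\theta$. Each completed piece has length at most $3\theta$, so $d^* > 3k\theta$ requires $k$ completed pieces. Each piece is completed within $t$ steps with conditional probability at most $1/9$.
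\end{proof}

We next measure how quickly the line through $a_i$ is moved by the walk. Fix $i$ and let $F = \{j : \ip{a_i}{a_j}^2 > 1/2\}$. Put $\widehat{R}_j = -R_j$ for $j \in F$ and $\widehat{R}_j = R_j$ otherwise, so that $\ip{a_i}{\widehat{R}_j a_i} \geq 0$. Replacing each $R_j$ by $\widehat{R}_j$ gives a walk $\widehat{W}_s = \pm W_s$ with
$$ \E\, \widehat{W}_s = (I - \widehat{L})^s, \qquad \widehat{L} = \sum_{j \in F} p_j (I - \Pi_j) + \sum_{j \notin F} p_j \Pi_j, \qquad 0 \preceq \widehat{L} \preceq I.$$
Let $\mu_i$ be the smallest eigenvalue of $\widehat{L}$, and define
$$ \varepsilon_i = \min\{1, \sqrt{m \mu_i}\}, \qquad \Theta_i = \min\{1, |\ip{a_i}{y_0}| + \varepsilon_i\}.$$
We call $\Theta_i$ the \emph{amplitude} of the row, and we call the row \emph{isolated} if $m \mu_i < 1$. All other rows have amplitude 1. When a row is fixed, we drop the index $i$.

\begin{lem} \label{iso}
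For an isolated row there are a unit vector $\tilde{a}$, a number $\gamma \geq 2^{-1/2}$ and vectors $h, f_0, f_1, \dots$, all deterministic, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_{j \neq i} p_j \ip{a_j}{\tilde{a}}^2 \leq \mu$.
\item[(b)] $P \tilde{a} = (1-p) \tilde{a} - h$ and $\gamma P^t a = (1-p)^t \tilde{a} + f_t$, where $\|h\|_{-} \leq 3\sqrt{\mu}$ and $\|f_t\|_{-} \leq 5 \sqrt{\mu}/p$.
\item[(c)] Typically, for all $y \in \mathcal{Y}$, both $|\ip{a}{y}|$ and $|\ip{\tilde{a}}{y}|$ differ from $|\ip{a}{y_0}|$ by $\lessapprox \varepsilon$.
\end{enumerate}
\end{lem}
\begin{proof} If $F$ contained some $j \neq i$, then \eqref{omega} would give
$$\mu \geq \min\{p_i, p_j\} (1 - |\ip{a_i}{a_j}|) \geq \frac{1}{2S} \geq \frac{1}{m}.$$
So $F = \{i\}$, and $\widehat{L} = p(I - \Pi) + L'$ with $L' = L - p\Pi$. Let $\tilde{a}$ be a unit eigenvector of $\widehat{L}$ for $\mu$, and write $\tilde{a} = \gamma a + a'$ with $a' \perp a$ and $\gamma \geq 0$. Then
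$$ \mu = p \|a'\|^2 + \ip{\tilde{a}}{L' \tilde{a}}, \qquad p a' = \mu \tilde{a} - L' \tilde{a}.$$
The first identity gives (a) and $\|a'\|^2 \leq S\mu \leq \varepsilon^2/2$. Hence $\gamma^2 \geq 1/2$ and $\|a - \tilde{a}\| \leq \varepsilon$.

Since $0 \preceq L' \preceq L$, we have $\|L' \tilde{a}\|_{-}^2 \leq \ip{\tilde{a}}{L' \tilde{a}} \leq \mu$. Also $\|\mu \tilde{a}\|_{-}^2 \leq \mu^2 S \leq \mu$. The second identity therefore gives $\|a'\|_{-} \leq 2\sqrt{\mu}/p$, and it shows that $h = (L - p)\tilde{a} = 2L'\tilde{a} - \mu \tilde{a}$ has $\|h\|_{-} \leq 3\sqrt{\mu}$. Iterating,
\begin{equation} \label{iter}
P^t \tilde{a} = (1-p)^t \tilde{a} - \sum_{s=0}^{t-1} (1-p)^s P^{t-1-s} h.
\end{equation}
Since $\gamma a = \tilde{a} - a'$ and $P$ does not increase $\|\cdot\|_{-}$, this proves (b).

For (c), let $d(W) = \|W \tilde{a} - \tilde{a}\|$. For $s \leq m$ we have $\E\, d(\widehat{W}_s)^2 = 2 - 2(1-\mu)^s \leq 2 \varepsilon^2$. Thus Lemma \ref{max}(a) applies with $\theta = 5\varepsilon$, and Lemma \ref{max}(b) shows that typically $d(V) \lessapprox \varepsilon$ for all $V = \widehat{W}_s$ and $V = \widehat{R}_j \widehat{W}_s$. Each $y \in \mathcal{Y}$ equals $\pm V y_0$ for such a $V$. Given $V$, the difference $\ip{\tilde{a}}{V y_0} - \ip{\tilde{a}}{y_0}$ is a centered Gaussian with standard deviation $d(V)$. Now (c) follows from (G) and $\|a - \tilde{a}\| \leq \varepsilon$.
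\end{proof}

Together with (G), this shows that typically
\begin{equation} \label{amp}
|\ip{a_i}{y}| \lessapprox \Theta_i \qquad \mbox{for all } i \leq n \mbox{ and } y \in \mathcal{Y},
\end{equation}
and likewise for $\tilde{a}_i$ when $i$ is isolated. The next lemma is a converse. It is essential that its bound is quadratic in $\eta$.

\begin{lem} \label{active}
For each row and each set $\mathcal{I} \subset [0,m)$ of $T_0$ consecutive times, there is a typical event $\Omega$ such that, for all $\eta > 0$,
$$ \Prob\Big( \Omega \mbox{ holds and } \sum_{s \in \mathcal{I}} |\ip{a}{y_s}| < \eta\, \Theta\, T_0 \Big) \lessapprox \eta^2.$$
\end{lem}
\begin{proof} If $\varepsilon = 0$, this follows from Lemma \ref{iso}(c), so let $\varepsilon > 0$. Put $t = \lfloor T_0/\Lambda \rfloor \geq 2S$ and $\theta = c \min\{1, \sqrt{t \mu}\} \gtrapprox \varepsilon$, where $c<\pi/8$ is a small absolute constant. Let $d(W)$ be the angle between the lines $\R a$ and $\R Wa$, and let $\hat{d}(W)$ be the angle between the vectors $a$ and $Wa$. We claim that
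\begin{equation} \label{lag}
\Prob(d(W_\ell) > \theta) > 1/10 \qquad \mbox{for some } 1 \leq \ell \leq t.
\end{equation}
Otherwise, Lemma \ref{max}(a) shows that $d(\widehat{W}_s) \leq 2\theta$ for all $s \leq t$ with probability at least $8/9$. On this event $\hat{d}(\widehat{W}_s)$ stays in $[0, 2\theta] \cup [\pi - 2\theta, \pi]$. It starts at 0 and changes by at most $\pi/2$ per step, so it stays in $[0,2\theta]$. Lemma \ref{max}(b) then gives $\E\, \hat{d}(\widehat{W}_t)^2 = \mathcal{O}(\theta^2)$. For small $c$ this contradicts
$$ \E\, \hat{d}(\widehat{W}_t)^2 \geq \E \|\widehat{W}_t a - a\|^2 \geq 2 - 2(1-\mu)^t \geq \min\{1, t\mu\}.$$

Take $\ell$ from \eqref{lag}. Call $k$ \emph{good} if $k, k+\ell \in \mathcal{I}$ and $d(W_{k+\ell} W_k^{-1}) > \theta$. Within a residue class modulo $\ell$ these events are independent, and each class contains at least $\Lambda - 2$ candidates. By Hoeffding's inequality, typically at least $T_0/40$ times are good. Condition on such a sequence of reflections.

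For good $k$, the pair $(\ip{a}{y_k}, \ip{a}{y_{k+\ell}})$ is Gaussian with density at most $1/(2\pi \sin \theta)$. If $\sum_{\mathcal{I}} |\ip{a}{y_s}| < \zeta T_0$, then at least half of the good $k$ satisfy $|\ip{a}{y_k}| + |\ip{a}{y_{k+\ell}}| \leq 160 \zeta$. By Markov's inequality, this has probability
\begin{equation} \label{small}
\mathcal{O}(\zeta^2/\theta) \lessapprox \zeta^2/\varepsilon.
\end{equation}
If the row is not isolated, then $\varepsilon = \Theta = 1$ and we are done. If it is isolated, Lemma \ref{iso}(c) shows that typically $|\ip{a}{y_s}| \geq \Theta - K\varepsilon$ for all $s<m$, where $K \lessapprox 1$. We may assume $\eta \leq 1/2$. The event in question then forces $\Theta < 2K\varepsilon$, and we apply \eqref{small} with $\zeta = 2K\eta\varepsilon$.
\end{proof}

\subsection{A norm for the error.} Let
$$\|u\|_\Theta^2 = \sum_{j=1}^n p_j \Theta_j^2 \ip{a_j}{u}^2 \leq \ip{u}{Lu}.$$
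The noise seen by a test vector $u$ will be controlled by the random seminorm
$$ \Phi(u) = \sum_{t \geq 0} \|P^t u\|_\Theta + \max_{y \in \mathcal{Y}} \Big( \sum_{t \geq 0} \ip{P^t u}{y}^2 \Big)^{1/2}.$$
We only need the test vectors $P^t a_i$. Define the $\mathcal{F}_0$-measurable, nonincreasing sequences
$$ \nu_i(t) = \begin{cases} \|P^t a_i\|_{-} & \mbox{if $i$ is not isolated,} \\ (1-p_i)^t\, \Theta_i/\sqrt{p_i} + \sqrt{\mu_i}/p_i & \mbox{if $i$ is isolated.} \end{cases}$$

\begin{lem} \label{envelope}
We have
$$\nu_i(0)^2 + p_i \sum_{t=0}^m \nu_i(t)^2 \leq 10\, \Theta_i^2 \omega_i.$$
Moreover, typically $\Phi(P^t a_i) \lessapprox \nu_i(t)$ for all $i \leq n$ and $t \leq m$.
\end{lem}
\begin{proof} We have $\sum_{t \geq 0} P^{2t} \preceq L^{-1}$. Together with \eqref{omega}, this gives the first claim for rows that are not isolated. For isolated rows, use \eqref{omega} along with $m \mu \leq \Theta^2$ and $\sqrt{\mu}/p \leq \Theta/\sqrt{p}$.

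Next, $\|L P^t\| \leq \min\{1/(t+1), e^{-t/S}\}$, and so
$$ \sum_{t \geq 0} \|P^t u\|_\Theta \leq \|u\|_{-} \sum_{t \geq 0} \|L P^t\| \lessapprox \|u\|_{-}.$$
For each $y \in \mathcal{Y}$, the quadratic form $\sum_t \ip{P^t u}{y}^2$ has mean at most $\|u\|_{-}^2$. By (G), for every deterministic $u$ we typically have $\Phi(u) \lessapprox \|u\|_{-}$. This settles the rows that are not isolated.

For an isolated row, \eqref{iter} writes the sequence $(P^t \tilde{a})_t$ as a geometric sequence minus a combination of shifts of $(P^t h)_t$ of total weight $1/p$. By the triangle inequality, typically
$$ \Phi(\tilde{a}) \leq \frac{\|\tilde{a}\|_\Theta}{p} + \frac{\max_{y \in \mathcal{Y}} |\ip{\tilde{a}}{y}|}{\sqrt{p}} + \frac{\Phi(h)}{p} \lessapprox \frac{\Theta}{\sqrt{p}}.$$
Here we used $\|\tilde{a}\|_\Theta^2 \leq p \Theta^2 + \mu$ from Lemma \ref{iso}(a), as well as \eqref{amp} and $\Phi(h) \lessapprox \sqrt{\mu}$. Since typically $\Phi(f_t) \lessapprox \sqrt{\mu}/p$, Lemma \ref{iso}(b) completes the proof.
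\end{proof}

Errors will be measured in the norm
$$ \|z\|_* = \max_{i \leq n,\; 0 \leq t \leq T} \frac{|\ip{P^t a_i}{z}|}{\nu_i(t)}.$$
Since $p_i \nu_i(0)^2 \leq 4$, we have $\|z\|^2 \leq S \ip{z}{Lz} \leq 4nS \|z\|_*^2$. In the other direction, $\|\cdot\| \leq \|\cdot\|_{-}$ and Lemma \ref{iso}(b) give $\|P^t a_i\| \leq 8 \nu_i(t)/\Theta_i$. Therefore
\begin{equation} \label{equiv}
\|z\| \leq m \|z\|_*, \qquad \mbox{and} \qquad \|z\|_* \leq 8 m^3 \|z\| \quad \mbox{if } \min_i \Theta_i \geq m^{-3}.
\end{equation}

\subsection{Proof of part (2).} Split the times $1, \dots, 2TJ$, all of which are less than $m$, into $J$ \emph{stages} of length $2T$. In each stage we will halve a given error by adding a nonnegative combination of the points visited in that stage.

\smallskip
\textit{Step 1: compensating for small amplitudes.} Consider a stage $(s_0, s_0 + 2T]$ and cut its first half into windows $j = 0, \dots, J-1$ of length $T_0$. Write $r_i(s) = \ip{a_i}{y_{s-1}}$. We want $\mathcal{F}_{s-1}$-measurable numbers $\rho_i(s)$ such that
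\begin{equation} \label{quota}
\sum_{s = s_0+1}^{s_0+T} \rho_i(s)\, r_i(s) = T_0 \qquad \mbox{for every } i.
\end{equation}
In window $j$ we take $\rho_i(s) = 2^j \operatorname{sign}(r_i(s))/\Theta_i$, until the running sum in \eqref{quota} would reach or exceed $T_0$. At that step we scale $\rho_i(s)$ down so that the sum is exactly $T_0$. Afterwards, and in the second half of the stage, we set $\rho_i(s)=0$.

If row $i$ has not finished by the end of window $j$, then $\sum |r_i(s)| < 2^{-j} \Theta_i T_0$ on that window. Let $\Omega$ be the intersection of the typical events of Lemma \ref{active} over all rows and windows. On $\Omega$, the failure just described has probability $\lessapprox 4^{-j}$. So if $\bar{\rho}_i$ is the maximum of $|\rho_i(s)|$ over all stages, then
$$ \E\left( 1_\Omega\, \Theta_i^2 \bar{\rho}_i^{\,2} \right) \lessapprox J \Big( 1 + \sum_{j<J} 4^{j+1} 4^{-j} \Big) \lessapprox 1.$$
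Let $B = m/(\log m)^{C_1}$, with $C_1$ to be chosen below. Let $\mathcal{E}$ be the event that \eqref{quota} holds in every stage, that $\min_i \Theta_i \geq m^{-3}$, and that
$$ \sum_{i=1}^n \omega_i \Theta_i^2 \bar{\rho}_i^{\,2} \leq B.$$
Since $\sum_i \omega_i = S$, Markov's inequality gives
\begin{equation} \label{fail}
\Prob(\mathcal{E}^c) \lessapprox \Prob(\Omega^c) + n 4^{-J} + n m^{-3} + \frac{S}{B} \lessapprox \frac{S}{B}.
\end{equation}
None of the implied exponents depends on $C_1$, here or below.

\smallskip
\textit{Step 2: the weights.} Let $z$ be $\mathcal{F}_{s_0}$-measurable. All estimates in Steps 2 and 3 are asserted to hold typically on the event $\mathcal{E} \cap \{\|z\|_* \leq 1\}$. Put
$$ \varphi_i(t) = \ip{a_i}{P^t (I+P) z} \quad \mbox{for } 0 \leq t < T,$$
and $\varphi_i(t) = 0$ for all other $t$. Then $|\varphi_i(t)| \leq 2\nu_i(t)$, so Lemma \ref{envelope} gives
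\begin{equation} \label{cost}
\max_{i,t} \bar{\rho}_i^{\,2} \varphi_i(t)^2 \leq 40 B, \qquad \sum_{i=1}^n p_i \bar{\rho}_i^{\,2} \sum_t \varphi_i(t)^2 \leq 40 B.
\end{equation}
For $k$ in the stage and $s_0 \leq l \leq k$, define
$$ w_{k,l} = \sum_{s = s_0+1}^{l} \chi_s\, \rho_{i_s}(s)\, \varphi_{i_s}(k-s), \qquad w_k = w_{k,k}.$$
This is a martingale in $l$. By \eqref{cost} and (F), all $|w_{k,l}|$ are at most $\bar{w} = \Lambda \sqrt{40B}$. Hence all the coefficients in
$$ z' = z + \frac{1}{T_0} \sum_{k=s_0+1}^{s_0+2T} (\bar{w} - w_k)\, y_k$$
are nonnegative.

\smallskip
\textit{Step 3: the error is halved.} Fix a test vector $u = P^{t'} a_{i'}$ with $t' \leq T$, and write $\nu = \nu_{i'}(t')$. We expand $y_k$ by \eqref{duhamel}, starting from time $s_0$ in the term with $\bar{w}$ and from time $s$ in the $s$-th summand of $w_k$. This gives
\begin{equation} \label{expand}
\sum_k (\bar{w} - w_k) \ip{u}{y_k} = \bar{w} \sum_{t=1}^{2T} \ip{P^t u}{y_{s_0}} + \sum_{l} \ip{\alpha_l}{\xi_l} - \sum_{s} X_s,
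\end{equation}
where $k,l,s$ run through the stage and
$$ \alpha_l = \sum_{k=l}^{s_0+2T} (\bar{w} - w_{k,l-1}) P^{k-l} u, \qquad X_s = \chi_s\, \rho_{i_s}(s) \sum_{t=0}^{T-1} \varphi_{i_s}(t) \ip{P^t u}{y_s}.$$
The vector $\alpha_l$ is $\mathcal{F}_{l-1}$-measurable. The main term comes from the correlation between $\chi_s$ and $y_s$. Indeed,
$$ \E(X_s \mid \mathcal{F}_{s-1}) = \sum_{i=1}^n p_i\, \rho_i(s)\, r_i(s) \sum_{t=0}^{T-1} \varphi_i(t) \ip{P^t u}{a_i}.$$
Summing over $s$ and using \eqref{quota} and $L(I+P) = I - P^2$, we get
\begin{equation} \label{main}
\sum_s \E(X_s \mid \mathcal{F}_{s-1}) = T_0 \sum_{t=0}^{T-1} \ip{u}{P^{2t} L (I+P) z} = T_0 \ip{u}{z - P^{2T} z}.
\end{equation}

Everything else is small. By Cauchy--Schwarz and Lemma \ref{envelope}, the first term on the right of \eqref{expand} has size at most $\bar{w} \sqrt{2T}\, \Phi(u) \lessapprox \sqrt{mB}\, \nu$. Next, $\|\alpha_l\|_\Theta \leq 2 \bar{w}\, \Phi(u)$, so \eqref{var} and \eqref{amp} give
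$$ \E\left( \ip{\alpha_l}{\xi_l}^2 \mid \mathcal{F}_{l-1} \right) \lessapprox \|\alpha_l\|_\Theta^2 \lessapprox B \nu^2.$$
All possible values of $y_s$ given $\mathcal{F}_{s-1}$ lie in $\mathcal{Y}$, so Cauchy--Schwarz and \eqref{cost} give
$$ \E\left( X_s^2 \mid \mathcal{F}_{s-1} \right) \leq 40 B\, \Phi(u)^2 \lessapprox B \nu^2.$$
Every outcome of a step has probability at least $1/(2S) \geq 1/m$. A martingale increment can therefore only take values up to $\sqrt{m}$ times its conditional standard deviation. By (F), both $\sum_l \ip{\alpha_l}{\xi_l}$ and $\sum_s (X_s - \E(X_s \mid \mathcal{F}_{s-1}))$ have size $\lessapprox \sqrt{mB}\, \nu$. Combining this with \eqref{expand} and \eqref{main} for all test vectors,
$$ \|z' - P^{2T} z\|_* \lessapprox \frac{\sqrt{mB}}{T_0} \lessapprox \sqrt{\frac{B}{m}}.$$
We fix $C_1$ so large that this bound is at most $1/4$. By \eqref{equiv} and the choice of $C_0$, we also have $\|P^{2T} z\|_* \leq 8m^4 e^{-2T/S} \leq 1/4$. Hence $\|z'\|_* \leq 1/2$.

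\smallskip
\textit{Step 4: conclusion.} Let $z_0$ be one of the $2n$ vectors $\pm e_1, \dots, \pm e_n$. On $\mathcal{E}$ we have $\|z_0\|_* \leq 8m^3$. We apply Steps 2 and 3 in the $J$ successive stages, rescaling the current error by the deterministic factor $8m^3 2^{-j}$ after $j$ stages. Typically on $\mathcal{E}$, and for all $2n$ choices of $z_0$ at once, we obtain coefficients $c_k \geq 0$ with
$$ \Big\| z_0 + \sum_{k<m} c_k y_k \Big\| \leq 8 m^4 2^{-J} < \frac{1}{\sqrt{n}}.$$
Suppose that $0$ is not an interior point of $\conv\{y_0, \dots, y_{m-1}\}$. Then some unit vector $v$ satisfies $\ip{v}{y_k} \geq 0$ for all $k<m$. Choosing $z_0$ with $\ip{v}{z_0} \geq 1/\sqrt{n}$ gives a contradiction. The points $y_0, \dots, y_{m-1}$ are among the first $m$ points of the original sequence, so part (2) follows from \eqref{fail}. \qed

\section{Concluding Remarks}
Neither half of the Theorem extends to all initial points. If $A$ is the identity and $x_1 - x = e_1$, then $x \in H_m$ as soon as the first row has been used. This takes about $n$ steps, although $S = n^2$. The opposite can happen as well.

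\begin{proposition} For every $n \geq 2$ there are a matrix with $S \leq 4n^2$ and an initial point for which $\Prob(x \in H_m) \leq 1/2$ whenever $m \leq n^3/8$.
\end{proposition}
\begin{proof} Let $b=0$, and identify $\R^n$ with the vectors in $\R^{n+1}$ whose coordinates sum to 0. Let $u_0, \dots, u_n$ be the orthogonal projections of the basis vectors $e_0, \dots, e_n$ onto this space. Take as rows $e_j - e_0$ for $1 \leq j < n$, together with $(e_n - e_0)/\sqrt{n}$. The dual basis is $u_1, \dots, u_{n-1}, \sqrt{n}\, u_n$. Hence $n \leq \|A\|_F^2 \leq 2n$ and $\|A^{-1}\|_F^2 \leq 2n$, and the last row is drawn with probability at most $2/n^2$.

The $j$-th reflection exchanges $u_0$ and $u_j$ and fixes the other $u_k$. These points are the vertices of a simplex centered at 0. A walk started at a vertex therefore surrounds 0 only after visiting all of them, and in particular it must move between $u_0$ and $u_n$. If the initial vertex is chosen uniformly, then the position remains uniform, and each step makes this move with probability at most $4/n^3$. For $m = \lfloor n^3/8 \rfloor$ this gives $\Prob(x \in H_m) \leq 1/2$ on average over the initial vertex, and so for at least one vertex.
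\end{proof}

In this example, $n^3$ is comparable to $n \|A\|_F^2 \|A^{-1}\|^2$, which is $n$ times the longest relaxation time. We do not know whether it is the worst case. We also do not know whether the logarithms in the Theorem are needed.

\begin{quote}
\textbf{Question.} Do $n \|A\|_F^2 \|A^{-1}\|^2$ random reflections, up to logarithmic factors, suffice to surround the solution from every initial point?
\end{quote}

\begin{thebibliography}{99}

\bibitem{eldan} R. Eldan, Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere, Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014).

\bibitem{freed} D. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).

\bibitem{gross} D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{han} D. Han, Y. Su and J. Xie, Randomized Douglas--Rachford methods for linear systems: improved accuracy and efficiency, arXiv:2207.04291.

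\bibitem{hlo} S. Hayakawa, T. Lyons and H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, Probab. Theory Related Fields 185 (2023).

\bibitem{kab} Z. Kabluchko, Ornstein--Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes, arXiv:2610.37911.

\bibitem{kt} Z. Kabluchko and A. Tarasov, Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method, arXiv:2608.16752.

\bibitem{kvz} Z. Kabluchko, V. Vysotsky and D. Zaporozhets, Convex hulls of random walks, hyperplane arrangements, and Weyl chambers, Geom. Funct. Anal. 27 (2017).

\bibitem{lm} B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).

\bibitem{lt} M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.

\bibitem{lz} T. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque 157--158 (1988).

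\bibitem{shao} C. Shao, A deterministic Kaczmarz algorithm for solving linear systems, SIAM J. Matrix Anal. Appl. 44 (2023).

\bibitem{stein} S. Steinerberger, Surrounding the solution of a linear system of equations from all sides, arXiv:2009.01757.

\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).

\bibitem{ty} K. Tikhomirov and P. Youssef, When does a discrete-time random walk in $\R^n$ absorb the origin into its convex hull?, Ann. Probab. 45 (2017).

\bibitem{wendel} J. G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962).

\end{thebibliography}

\end{document}
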